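# The Smallest Subnetworks That Generate Neural Network Parameter Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetries of a wide network are easier to describe when they can be assembled from transformations of a few hidden units. For a two-layer block evaluated on $k$ inputs, Zhao, Dehmamy, Walters and Yu (2026) showed that $k+1$ units per transformation suffice to generate all compactly supported output-preserving deformations. We determine the optimal number for generic data and parameters. The result covers every input dimension $n$ and output dimension $m$, and the standard smooth activations, including tanh, sigmoid, softplus, SiLU and GELU. When the width is at least $\max\{m,k\}$ and at least two, the answer is $\max\{2,k-n+1\}$ for $k\le m+n$ and $\lfloor mk/(m+n)\rfloor+1$ for $k>m+n$. We also settle the narrower networks. At the optimal size, small subnetworks need not span the output-preserving directions, and we recover the missing directions through Lie brackets. For arbitrary data, we prove an improved bound under explicit rank conditions.

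## 1 Introduction

A data-dependent parameter symmetry changes the weights of a network while keeping its outputs on a given batch fixed. Such transformations move along level sets of the loss, and a wide network has a great many of them. It is therefore useful to know whether they are generated by transformations of small subnetworks.

Zhao et al. (2026, Section 4.2) prove a decomposition theorem of this kind. They consider
$$F_X(U,V)=U\sigma(VX),\qquad U\in\mathbb R^{m\times H},\quad V\in\mathbb R^{H\times n},\quad X\in\mathbb R^{n\times k},$$
with $H>k$, on the domain $\Omega_B$ where a fixed set $B$ of $k$ units has an invertible feature matrix. They factor the endpoint of any compactly supported output-preserving isotopy into maps that each change at most $k+1$ units. In each factor, the outgoing weights of $B$ cancel the effect of one moving unit.

This construction does not use incoming weights for compensation, and it does not exploit the failure of different transformations to commute. We use both, and reach a bound that cannot be lowered. For example, take $m=n=d$ and $H=4d$, as in a transformer feedforward block.

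| Batch size | Zhao et al. (2026) | Optimal number of units, generically |
|---|---|---|
| $k\le d+1$ | $k+1$ | $2$ |
| $d+1<k\le 2d$ | $k+1$ | $k-d+1$ |
| $2d<k<4d$ | $k+1$ | $\lfloor k/2\rfloor+1$ |
| $4d\le k<8d$ | not covered | $\lfloor k/2\rfloor+1$ |

With a scalar output and $k>n+1$, the bound falls from $k+1$ to $\lfloor k/(n+1)\rfloor+1$.

This paper contributes:

- A decomposition theorem with the optimal number of units per factor, for generic batches and parameters, without the assumption $H>k$.
- A matching lower bound, valid even for factors that are neither compactly supported nor isotopic to the identity.
- An improved decomposition for arbitrary batches under explicit rank conditions, and a proof that the condition on the outgoing weights is necessary.

## 2 Related Work

**Data-dependent symmetry.** Zhao et al. (2023) construct nonlinear group actions that preserve the output on one input. Nguyen (2019) uses compensation between layers to connect points of a sublevel set. The closest result to ours is the decomposition theorem of Zhao et al. (2026). We use its class of transformations and its device of factoring a map near the identity through intermediate diffeomorphisms.

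**Factoring diffeomorphisms.** Haller and Teichmann (2003) factor diffeomorphisms along fibrations whose vertical directions span the tangent bundle. Agrachev and Caponigro (2008), building on Sussmann (1973), show that a bracket-generating family of vector fields is enough. Our Proposition 3.1 adapts their conjugation argument to maps that preserve the fibers of $F_X$. Our main task is to determine when its hypothesis holds for a network.

**Ranks and brackets in neural networks.** Madden and Thrampoulidis (2023) and Grohs and Trödler (2026) study the rank of network Jacobians on finite batches. Our assignment of batch columns to units is in the spirit of Draisma's (2008) degenerations of secant varieties. Marcotte et al. (2023) use brackets of training gradients to count conservation laws. The preprint arXiv:2612.50600 continues that line and isolates the motion of one added neuron by rescaling its weights. We use a similar rescaling in Appendix C. Those two works concern gradient fields, whereas our fields lie in the kernel of the Jacobian.

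## 3 Locality of Parameter Symmetry

This section defines the quantity to be computed and gives an infinitesimal condition that bounds it.

### 3.1 Subnetwork Transformations

Unit $i$ has parameters $\theta_i=(u_i,v_i)$, a column of $U$ and a row of $V$. The parameter space is $\Theta=\mathbb R^{H(m+n)}$. Let $x_1,\dots,x_k$ be the columns of $X$. Write $z(v)=\sigma(vX)$, and let $Z$ have rows $z_i=z(v_i)$. For a set $S$ of units, put
$$F_S=U_SZ_S=\sum_{i\in S}u_iz_i ,$$
regarded as a function of the units in $S$. We abbreviate $F_X$ to $F$.

For an open set $\Omega\subseteq\Theta$, consider smooth families $(\phi_t)_{t\in[0,1]}$ of diffeomorphisms of $\Omega$ such that $\phi_0=\mathrm{id}$, $F\circ\phi_t=F$, and every $\phi_t$ is the identity outside one compact subset of $\Omega$. Their endpoints $\phi_1$ form a group $\mathcal G(\Omega)$.

Let $\mathcal G_S(\Omega)$ be the subgroup obtained from families that change only the units in $S$. These maps preserve $F_S$. As in Zhao et al. (2026), they may depend on the unchanged units.

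The **locality** $\operatorname{loc}(\Omega)$ is the least $s$ such that the subgroups $\mathcal G_S(\Omega)$ with $|S|\le s$ generate $\mathcal G(\Omega)$. Generation always means exact finite composition.

### 3.2 An Infinitesimal Criterion

A smooth vector field $\xi$ is **$s$-local** if $DF\,\xi=0$ and $\xi$ has no components outside a fixed set of at most $s$ units. The germs of such fields at $\theta$ generate a Lie algebra. Let $\mathcal L_s(\theta)\subseteq\ker DF(\theta)$ be its space of values at $\theta$.

**Proposition 3.1 (From brackets to finite decompositions).** *If $DF$ has constant rank on $\Omega$ and $\mathcal L_s(\theta)=\ker DF(\theta)$ for all $\theta\in\Omega$, then $\operatorname{loc}(\Omega)\le s$.*

Direct compensation is the special case in which no brackets are used.

**Corollary 3.2.** *Suppose that at every point of $\Omega$ there is a set $B$ of at most $r$ units with $DF_B$ surjective. Then $\operatorname{loc}(\Omega)\le r+1$.*

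Appendix A contains both proofs.

## 4 How Small the Subnetworks Can Be

We first compute the locality for generic batches, and then give bounds that hold for every batch.

### 4.1 The optimal number of units

Here $\sigma$ acts elementwise. We say that it has an **exponential tail** if there are $\sigma_\infty\in\mathbb R$, $\kappa>0$ and $\gamma\ge0$ such that $\sigma(t)\ne\sigma_\infty$ for all sufficiently negative $t$, and
$$\frac{\sigma^{(d)}(t)}{\sigma(t)-\sigma_\infty}\sim(\kappa|t|^\gamma)^d\qquad\text{as }t\to-\infty,\text{ for every }d\ge1. \tag{1}$$
Sigmoid, tanh, softplus, SiLU, Mish, GELU, erf and exp all qualify (Appendix C.1). Define
$$s_*=\begin{cases}\lfloor mk/(m+n)\rfloor+1,& k>m+n,\\[2pt] \min\{m,k\}+1,& k\le m+n\ \text{ and }\ \min\{m,k\}<H<\max\{m,k\},\\[2pt] \max\{2,\;k-n+1\},&\text{otherwise.}\end{cases}$$

**Theorem 4.1 (Optimal decomposition into subnetwork transformations).** *Let $\sigma:\mathbb R\to\mathbb R$ be real analytic and not a polynomial. If $k>m+n$, assume also that it has an exponential tail. Let $H\ge s_*$. For almost every $X$ there is an open set $\mathcal R_X\subseteq\Theta$, the complement of the zero set of a nonzero analytic function, such that every nonempty open $\Omega\subseteq\mathcal R_X$ satisfies the following.*

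*(a) Every $\phi\in\mathcal G(\Omega)$ is a finite composition $\psi_N\circ\cdots\circ\psi_1$ with $\psi_j\in\mathcal G_{S_j}(\Omega)$ and $|S_j|\le s_*$.*

*(b) Some $\phi\in\mathcal G(\Omega)$ is not a finite composition of output-preserving diffeomorphisms, of $\Omega$ or of any larger open set, that each change fewer than $s_*$ units.*

*In particular, $\operatorname{loc}(\Omega)=s_*$.*

We have $s_*<k+1$ unless $k=1$ or $k<H<m$. If $H<s_*$, the decomposition in (a) is trivial.

Counting output-preserving directions does not prove (a). Take $m=1$, $k=2n+1$ and $H=3$, so that $s_*=2$. Each pair of units has just one such direction, which gives three in total, while $\ker DF$ has dimension $n+2$. The theorem says that transformations of pairs nevertheless generate everything.

*Proof sketch.* For $k\le m+n$, we span $\ker DF$ by explicit local fields. For $k>m+n$, the tail condition reduces the problem to exponential features. We then show that one additional unit can be moved in every direction while $s_*$ others compensate, with one of the compensators resting at each step. In a suitable degenerate configuration, these motions commute. After a first-order perturbation, their brackets split into eigenvectors that supply all the missing directions. The lower bound comes from a quantity that smaller subnetworks cannot vary continuously. The full proof occupies Appendices A–D.

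### 4.2 Arbitrary batches

The next result needs no genericity. It allows any smooth feature map $z:\mathbb R^n\to\mathbb R^k$, so it includes row-wise activations, biases and gated units. Put
$$\rho(v)=\dim\bigl(\mathbb R z(v)+\operatorname{im}Dz(v)\bigr).$$

**Theorem 4.2 (Decomposition under rank conditions).** *Let $\Omega$ be an open set on which $\operatorname{rank}Z=k$.*

*(a) We have $\operatorname{loc}(\Omega)\le k+1$.*

*(b) If $\operatorname{rank}U=m$ and $\rho(v_i)\ge\rho_0$ for all $i$ throughout $\Omega$, then $\operatorname{loc}(\Omega)\le k-\rho_0+2$.*

*(c) If $z$ is analytic, $H>k$, and $\operatorname{rank}U<m$ at some point of $\Omega$, then $\operatorname{loc}(\Omega)=k+1$.*

Part (a) contains the theorem of Zhao et al. (2026). Since $\Omega_B$ includes points with $U=0$, part (c) shows that locality can be lowered only after removing an exceptional set.

For an elementwise activation with every $\sigma'(v_ix_j)\ne0$, we have $\rho(v_i)\ge\operatorname{rank}X$. This always holds for sigmoid, tanh and softplus. Part (b) then gives
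$$\operatorname{loc}(\Omega)\le k-\operatorname{rank}X+2 .$$
Under these conditions, **two units suffice whenever the inputs are linearly independent**.

## 5 Discussion

For large batches, subnetworks generate all generic compactly supported output-preserving deformations as soon as they have more parameters than there are output constraints. For smaller batches, the column space of $U$ or the row space of $Z$ can be an additional obstruction. The factors preserve the output of the block, so they extend to a surrounding network through the lifting construction of Zhao et al. (2026).

Our results do not bound the number of factors. The exact formula assumes an unrestricted generic $X$, so batches with a constant bias row are covered only by Theorem 4.2. We also do not know whether the tail condition can be dropped when $k>m+n$.

# Appendix

## A Criteria for Decomposition

This appendix proves the results of Section 3.2 and the lemma used for lower bounds. We write $e^{t\xi}$ for the flow of $\xi$.

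### A.1 Upper bounds

*Proof of Proposition 3.1.* Let $\Gamma$ be the group generated by the $\mathcal G_S(\Omega)$ with $|S|\le s$.

**Step 1: conjugated fields span the kernel.** Let $\mathcal V$ consist of the fields $g_*\xi$, where $g\in\Gamma$ and $\xi$ is $s$-local with compact support in $\Omega$. Let $\Delta_\theta\subseteq\ker DF(\theta)$ be the span of their values at $\theta$. The family $\Delta$ is invariant under $\Gamma$, and $\Gamma$ contains each flow $e^{t\xi}$.

If a field $Y$ takes values in $\Delta$, then so does $(e^{t\xi})_*Y$. Differentiating in $t$ at a fixed point shows that $[\xi,Y]$ does too. Every $s$-local germ has a compactly supported representative, so $\Delta_\theta\supseteq\mathcal L_s(\theta)=\ker DF(\theta)$.

**Step 2: flow times as coordinates.** Let $(\phi_t)$ be an isotopy as in Section 3.1, supported in a compact set $K$. Choose $Y_a=(g_a)_*\xi_a\in\mathcal V$, for $1\le a\le N$, spanning $\ker DF$ on an open neighborhood $O$ of $K$. For $t\in\mathbb R^N$ set
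$$\Psi_a(\theta,t)=e^{t_aY_a}\circ\cdots\circ e^{t_1Y_1}(\theta).$$
Let $E_\theta\subseteq\mathbb R^N$ be the orthogonal complement of the kernel of $t\mapsto\sum_at_aY_a(\theta)$. These spaces form a smooth bundle $E$ over $O$.

By the constant rank theorem, $\{(\theta,\theta'):F(\theta)=F(\theta')\}$ is a manifold near the diagonal of $O$. The map $(\theta,t)\mapsto(\theta,\Psi_N(\theta,t))$ takes the zero section of $E$ diffeomorphically to this diagonal, and its differential is invertible there. It is therefore a diffeomorphism between neighborhoods of the two. Its inverse gives a smooth map $\tau$ with
$$\Psi_N(\theta,\tau(\theta,\theta'))=\theta',\qquad\tau(\theta,\theta)=0 .$$

**Step 3: factoring an increment.** Let $\phi=\phi_c\circ\phi_b^{-1}$ with $c-b\ge0$ small. The function $t(\theta)=\tau(\theta,\phi(\theta))$ vanishes outside $K$ and extends smoothly by zero. It tends to zero in $C^1$ as $c-b\to0$, uniformly in $b$.

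Put $Q_a(\theta)=\Psi_a(\theta,t(\theta))$, so that $Q_0=\mathrm{id}$ and $Q_N=\phi$. For $c-b$ small, we have $\sup\|D(Q_a-\mathrm{id})\|<1$. The contraction principle and the inverse function theorem show that $Q_a$, extended by the identity, is a diffeomorphism of $\Theta$. It fixes the complement of $K$ pointwise, so it preserves $\Omega$.

The map $Q_a\circ Q_{a-1}^{-1}$ moves each point along an orbit of $Y_a$. Hence
$$g_a^{-1}\circ Q_a\circ Q_{a-1}^{-1}\circ g_a$$
moves each point along an orbit of $\xi_a$. It preserves $F$, changes only the units moved by $\xi_a$, and is supported in $g_a^{-1}(K)$. Letting $c$ decrease to $b$ joins it to the identity through maps with the same properties. It therefore belongs to $\Gamma$, and so do $Q_a\circ Q_{a-1}^{-1}$ and $\phi$.

A sufficiently fine partition of $[0,1]$ now gives $\phi_1\in\Gamma$. ∎

*Proof of Corollary 3.2.* Near a given point, choose a smooth right inverse of $DF_B$. It compensates any prescribed velocity of a unit $i\notin B$, producing a field supported on $B\cup\{i\}$. These fields and the local sections of $\ker DF_B$ span $\ker DF$. Since $DF$ is surjective, Proposition 3.1 applies. ∎

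### A.2 Lower bounds

Let $\mathcal R\subseteq\Theta$ be open with null complement, and suppose that $DF$ has constant rank on $\mathcal R$. Write $\theta\sim\theta'$ if the two points are joined by a finite sequence in $\mathcal R$ whose consecutive terms have equal outputs and differ in fewer than $s$ units.

**Lemma A.1.** *Let $\Pi$ be a smooth map from $\mathcal R$ to a manifold. Suppose that $\Pi$ takes countably many values on each equivalence class, and that $D\Pi$ is nonzero on $\ker DF$ at every point. Then the conclusion of Theorem 4.1(b), with $s$ in place of $s_*$, holds for every nonempty open $\Omega\subseteq\mathcal R$.*

*Proof.* Choose a field $\xi$ compactly supported in $\Omega$, with $DF\,\xi=0$ everywhere and $D\Pi\,\xi\neq0$ somewhere. There are a ball $O\subseteq\Omega$ and $t_0>0$ such that $t\mapsto\Pi(e^{t\xi}\theta)$ is injective on $[0,t_0]$ for every $\theta\in O$.

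The relation $\sim$ is Borel. Indeed, the allowed sequences of length $N$ form a closed subset of $\mathcal R^N$, so their pairs of endpoints form a countable union of compact sets. For each $\theta\in O$, only countably many $t\in[0,t_0]$ satisfy $e^{t\xi}\theta\sim\theta$. By Fubini's theorem, there is a $t$ with $e^{t\xi}\theta\not\sim\theta$ for almost every $\theta\in O$.

Now let $\psi$ be a finite composition of output-preserving diffeomorphisms, each changing fewer than $s$ units. Diffeomorphisms preserve null sets, so almost every $\theta$ lies in $\mathcal R$ together with all its intermediate images. Thus $\psi(\theta)\sim\theta$ almost everywhere, and $\psi\ne e^{t\xi}$ on $O$. ∎

We will use one special case twice. Suppose that, on $\mathcal R$, the map $DF_S$ is injective for all $|S|<s$ and $\ker DF\ne0$. Then the points of $\mathcal R$ reachable from a given point by changing only $S$ form a discrete set. The equivalence classes are countable, and the lemma applies with $\Pi=\mathrm{id}$.

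## B Decomposition Under Rank Conditions

This appendix proves Theorem 4.2. The main tool is the infinitesimal change of hidden basis, familiar from linear networks.

For $w\in\mathbb R^n$ and a row vector $a\in\mathbb R^H$, define
$$\Phi_i(w,a)=Dz(v_i)w-aZ .$$
Let $\xi_i(w,a)$ be the tangent vector with $\dot v_i=w$, $\dot v_j=0$ for $j\ne i$, and $\dot U=-u_ia$. Then $DF\,\xi_i(w,a)=u_i\Phi_i(w,a)$.

**Lemma B.1.** *Suppose that at $\theta$ either $(\operatorname{rank}U,\operatorname{rank}Z)=(m,k)$ or $\operatorname{rank}U=\operatorname{rank}Z=H$. Then $\ker DF(\theta)$ is spanned by the vectors $\xi_i(w,a)$ with $\Phi_i(w,a)=0$.*

*If also each $\Phi_i$ has constant rank near $\theta$ and each $\rho(v_i)\ge\rho_0$, then $\mathcal L_{k-\rho_0+2}(\theta)=\ker DF(\theta)$.*

*Proof.* Suppose that $\dot UZ+U\dot Z=0$. We find a matrix $A$ with
$$\dot Z=AZ,\qquad\dot U=-UA .$$
In the first case, choose $A_0$ with $A_0Z=\dot Z$ and a right inverse $U^+$ of $U$. The matrix $C=\dot U+UA_0$ satisfies $CZ=0$, so $A=A_0-U^+C$ works. In the second case, take a left inverse $U^+$ and put $A=-U^+\dot U$. Then $AZ=\dot Z$ and $(\dot U+UA)Z=0$. Independence of the rows of $Z$ gives $\dot U=-UA$.

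If $A_i$ is the $i$th row of $A$, the given vector equals $\sum_i\xi_i(\dot v_i,A_i)$, and $\Phi_i(\dot v_i,A_i)=0$. This proves the first assertion.

For the second, choose a basis of $\operatorname{im}\Phi_i$ among the columns of $\Phi_i$. Begin with a maximal independent set of the columns belonging to $w$ and $a_i$. At most $k-\rho_0$ further columns are needed. By constancy of rank, the chosen columns remain a basis near $\theta$.

Expressing each remaining column in this basis gives a smooth frame of $\ker\Phi_i$. Each frame element involves at most $k-\rho_0+1$ coordinates $a_j$ with $j\ne i$. The corresponding field $\xi_i$ is therefore $(k-\rho_0+2)$-local. ∎

*Proof of Theorem 4.2.* At each point some $k\times k$ submatrix $Z_B$ is invertible, so $DF_B$ is surjective. Corollary 3.2 gives (a). Every $\Phi_i$ is also surjective, so Lemma B.1 and Proposition 3.1 give (b).

For (c), choose $\theta^0\in\Omega$ and $y\in\mathbb R^m\setminus\{0\}$ with $y^\top U=0$ at $\theta^0$. Consider the closed submanifold
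$$\mathcal N=\{\theta\in\Omega:y^\top U=0\}.$$
Fix $S$ with $|S|\le k$. The values of $z$ span $\mathbb R^k$ and $z$ is analytic, so the rows of $Z_S$ are independent for a dense set of $V$.

Let $(\dot U,\dot V)$ be the time-dependent velocity field of an isotopy defining an element of $\mathcal G_S(\Omega)$. On $\mathcal N$ it satisfies
$$0=y^\top(\dot U_SZ_S+U_S\dot Z_S)=y^\top\dot U_SZ_S .$$
Hence $y^\top\dot U=0$ on a dense subset of $\mathcal N$, and by continuity on all of $\mathcal N$. The velocity is tangent to $\mathcal N$, so $\mathcal G_S(\Omega)$ preserves $\mathcal N$.

On the other hand, choose $B$ with $Z_B$ invertible at $\theta^0$, and choose $i\notin B$. Consider the field $\dot u_i=y$, $\dot U_B=-yz_iZ_B^{-1}$, multiplied by a cutoff near $\theta^0$. Its flow lies in $\mathcal G(\Omega)$ and moves $\theta^0$ out of $\mathcal N$. Thus $\operatorname{loc}(\Omega)>k$. ∎

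## C Bracket Generation for Large Batches

Throughout this appendix, $p=m+n$, $k>p$, and $s=\lfloor mk/p\rfloor+1$. Since $m<mk/p<k-1$, we have
$$m+1\le s\le k-1,\qquad (s-1)p\le mk<sp. \tag{2}$$
A property of $(X,\theta)$ holds **generically** if it holds outside the zero set of a nonzero analytic function. Finitely many generic properties hold together generically.

Consider a sum $\sum_{i=0}^sg_i(\theta_i)$ of smooth maps from open subsets of $\mathbb R^p$ to $\mathbb R^{m\times k}$, with a fixed base point. For $1\le l\le s$, let $A_l$ be the differential of $\sum_{i\ne l}g_i$.

A germ of a vector field is **admissible** if, for some $l$ with $A_l$ surjective at the base point, its $l$th block vanishes and its remaining blocks lie in $\ker A_l$. The sum is **steerable** if the Lie algebra generated by the admissible germs, evaluated at the base point, projects onto the whole of block $0$.

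**Proposition C.1.** *Let $\sigma$ be analytic with an exponential tail. Generically, a network with $s-1$ units has injective differential, and a network with units $0,\dots,s$ is steerable.*

We establish both properties in degenerate models and transfer them using the next lemma.

**Lemma C.2.** *Steerability and injectivity of the differential each have the following features.*

*(i) The property is unchanged by separate changes of coordinates in the blocks, and by invertible affine maps of the output space.*

*(ii) The property holds exactly when at least one member of a fixed family of polynomials is nonzero. Each polynomial involves finitely many derivatives of the summands at the base point.*

*In particular, the property persists under sufficiently small $C^\infty$ perturbations.*

*Proof.* Part (i) follows from the definitions. For injectivity, part (ii) follows by taking minors.

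For steerability, put $d_l=\det(A_lA_l^\top)$. Where $d_l\ne0$, the matrix
$$d_l\,\mathrm{Id}-A_l^\top\operatorname{adj}(A_lA_l^\top)A_l$$
is $d_l$ times the orthogonal projection onto $\ker A_l$. Its columns generate the corresponding admissible fields over smooth functions. By the Leibniz rule, iterated brackets of these columns have the same pointwise span as the whole Lie algebra.

Take the $p\times p$ determinants formed from the block-$0$ components of such brackets, and multiply each by the $d_l$ for the indices $l$ it uses. These are the required polynomials. ∎

### C.1 Reduction to exponential features

We first verify (1) for the listed activations. For sigmoid, tanh, softplus, SiLU, Mish and exp, we can write
$$\sigma(t)-\sigma_\infty=t^bh(e^{\kappa t}),\qquad b\in\{0,1\},$$
with $h$ analytic at $0$ and $h(0)=0\ne h'(0)$. Differentiation gives (1) with $\gamma=0$.

For GELU, let $\varphi$ be the standard normal density. As $t\to-\infty$ we have $\sigma\sim-\varphi$ and $\sigma'\sim t\varphi$, and $\sigma''=(2-t^2)\varphi$ exactly. This gives $\kappa=\gamma=1$. The same Gaussian tail estimate gives $\kappa=2$ and $\gamma=1$ for erf.

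For points $q_1,\dots,q_k\in\mathbb R^n$ with $q_k=0$, define the **exponential unit**
$$g(u,v)=u\,(e^{vq_1},\dots,e^{vq_k}).$$
Call the points **general** if both of the following hold.

- The points $q_1,\dots,q_{k-1}$ are linearly independent over $\mathbb Q$.
- For each nonempty set $J$ of at most $n$ indices, some affine function vanishes at the points indexed by $J$ and takes distinct nonzero values at the others.

Almost every choice is general. The second condition implies that any $n+1$ of the points are affinely independent. We say that an affine function vanishes on $J$ if it vanishes at every $q_j$ with $j\in J$.

**Lemma C.3.** *Suppose that, for all general points, one of the properties in Proposition C.1 holds somewhere for a network of exponential units. Then it holds generically for $\sigma$.*

*Proof.* Fix a nonzero row vector $v^0$ and put $h_j=-v^0x_j$. Consider batches with $0<h_j<h_k$ for all $j<k$. For large $R$, use in every unit the coordinate $w$ given by
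$$v=Rv^0+\frac{w}{\kappa R^\gamma}.$$
Set $\varepsilon_j=\sigma(-Rh_j)-\sigma_\infty$ and $\bar x_j=h_j^\gamma x_j$. Integrating (1) with $d=1$ gives
$$\frac{\sigma(vx_j)-\sigma_\infty}{\varepsilon_j}\longrightarrow e^{w\bar x_j}\qquad(R\to\infty),$$
locally uniformly in $w$. By (1) for general $d$, all derivatives converge as well. The case $d=1$ also gives $\varepsilon_k\to0$, and $\varepsilon_k/\varepsilon_j\to0$ for $j<k$.

If $\sigma_\infty=0$, divide output column $j$ by $\varepsilon_j$, and use $ue^{w\bar x_k}$ as the new outgoing weight. The limit is the exponential unit with $q_j=\bar x_j-\bar x_k$.

If $\sigma_\infty\ne0$, subtract column $k$ from each column $j<k$ and divide the result by $\varepsilon_j$. Then divide column $k$ by $\sigma_\infty$. The limit is the exponential unit with $q_j=\bar x_j$ for $j<k$ and $q_k=0$.

The map $x\mapsto(-v^0x)^\gamma x$ is a diffeomorphism of the half-space $\{v^0x<0\}$. In both cases the attainable tuples $(q_j)_{j<k}$ therefore fill a nonempty open set, and we can choose them to be general. By Lemma C.2, the property holds for $\sigma$ at some $(X,\theta)$. A polynomial from Lemma C.2(ii) that witnesses it there is a nonzero analytic function of $(X,\theta)$. ∎

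### C.2 Replacing units by linear patterns

Fix general points. Let $e_j$ be the standard row vectors of $\mathbb R^k$, and write $u\otimes a$ for the matrix $ua$. A **pattern with vector $u$** is a subspace
$$T=\mathbb R^m\otimes e_i+u\otimes\operatorname{span}\{e_j:j\in C\}+\mathbb R\,(u\otimes c). \tag{3}$$
Here $i\notin C$ and $|C|\le n$. The row vector $c$ is arbitrary if $|C|<n$, and is zero if $|C|=n$. Thus $\dim T\le p$.

**Lemma C.4.** *Suppose that a sum has one of the two properties, and that some of its summands are linear maps $M_i:\mathbb R^p\to T_i$ into patterns with vectors $u_i$. Then there are $v_i$ such that the property still holds when each $M_i$ is replaced by the linear map $Dg(u_i,v_i)$.*

*Proof.* For $a\in\mathbb R^k$, let $M(u,a)$ send $(\dot u,\dot v)$ to the matrix with columns $a_j(\dot u+(\dot vq_j)u)$. Then $Dg(u,v)=M(u,(e^{vq_j})_j)$. The image of $M(u,a)$ contains $\mathbb R^m\otimes a$, and it contains $u\otimes(a_jf(q_j))_j$ for every affine function $f$.

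Given (3), put $J=\{i\}\cup C$. We may assume that $c_j=0$ for $j\in J$. If $|C|<n$, choose an affine function $f$ that vanishes on $J$ and at none of the other points. Define
$$a^\delta=e_i+\delta\sum_{j\in C}e_j+\delta^2\sum_{j\notin J}\frac{c_j}{f(q_j)}e_j ,$$
omitting the last sum if $|C|=n$. The image of $M(u,a^\delta)$ contains:

- $\dot u\otimes e_i+O(\delta)$ for each $\dot u\in\mathbb R^m$;
- $u\otimes e_j+O(\delta)$ for each $j\in C$, using an affine function equal to $1/\delta$ at $q_j$ and vanishing on the rest of $J$;
- $u\otimes c$, using $f/\delta^2$ when $c\ne0$.

Approximating column by column, each $M_i$ is a limit of maps $M(u_i,a_i)Q_i$ with $Q_i\in\mathbb R^{p\times p}$. We may take the $Q_i$ invertible. By Lemma C.2, the property holds with the summands $M(u_i,a_i)$ for some $(a_i)$. It then holds outside the zero set of a nonzero polynomial in the entries $a_{ij}$.

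Substitute $a_{ij}=\tau_ie^{v_iq_j}$ with $\tau_i>0$. By rational independence, distinct monomials become distinct exponentials of linear forms in $(\log\tau_i,v_i)_i$. Such functions are linearly independent, so the polynomial is nonzero for some choice of these variables. Lemma C.2(i) removes the factors $\tau_i$. ∎

### C.3 Injectivity below the threshold

Put $r=s-1$. By (2), we have $r\ge m$ and $rn\le m(k-r)$, so $k-r\ge n$.

List the columns $r+1,\dots,k$ cyclically, and cut the first $rn$ terms into consecutive blocks $C_1,\dots,C_r$ of length $n$. Each block has distinct entries, and each column occurs in at most $m$ blocks. Choose $u_1,\dots,u_r\in\mathbb R^m$ with any $m$ of them independent. The patterns
$$\mathbb R^m\otimes e_i+u_i\otimes\operatorname{span}\{e_j:j\in C_i\},\qquad 1\le i\le r,$$
each have dimension $p$, and their sum is direct, as one checks in each column.

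Apply Lemma C.4 to isomorphisms from $\mathbb R^p$ onto these patterns. It gives a point at which $r$ exponential units have injective differential. Lemma C.3 then proves the first half of Proposition C.1.

### C.4 Steerability at the threshold

We construct patterns $T_1,\dots,T_s$ and linear surjections $M_i:\mathbb R^p\to T_i$ such that
$$g(u,v)+\sum_{i=1}^sM_iw_i \tag{4}$$
is steerable, with $(u,v)$ as block $0$.

**Step 1: the patterns.** Put $I=\{1,\dots,m+1\}$. By (2),
$$m(k-s-1)\le sn-(m+1).$$
Repeat the list $s,s-1,\dots,1$ a total of $n$ times. Cut its first $m(k-s-1)$ terms into blocks of length $m$, and assign these blocks to the columns $s+1,\dots,k-1$. Let $C_i$ be the set of columns whose block contains $i$, and put $J_i=\{i\}\cup C_i$.

Each of the columns $s+1,\dots,k-1$ lies in exactly $m$ sets $C_i$. We have $|C_i|\le n$ for all $i$. Since the last $m+1$ terms of the list are unused, $|C_i|\le n-1$ for $i\in I$. Since $|I|=m+1$, we also have
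$$\text{for every }j<k\text{ there is an }i\in I\text{ with }j\notin J_i. \tag{5}$$

Choose $u^0,u_1,\dots,u_s\in\mathbb R^m$ with any $m$ of them independent. Let $T_i$ be the pattern (3) with data $i,u_i,C_i,c_i$, where
$$c_i=e_k+\epsilon\sum_{j<k}b_{ij}e_j\quad(i\in I),\qquad c_i=0\quad(i\notin I).$$
The numbers $b_{ij}$ are chosen in Step 2, and $\epsilon>0$ will be small. We work on a small ball around $(u,v)=(u^0,0)$.

**Step 2: the admissible motions of block $0$.** For $l\in I$ and $j\in J_l$, define two linear maps.

- Let $\lambda_{ll}$ be the identity of $\mathbb R^m$. For $j\in C_l$, let $\lambda_{lj}$ be a nonzero functional that annihilates the $m-1$ vectors $u_i$ with $i\ne l$ and $j\in C_i$. Then $\lambda_{lj}u^0\ne0$.
- Let $B_{lj}$ be the endomorphism of $\mathbb R^m$ with $B_{lj}u_i=b_{ij}u_i$ for $i\in I\setminus\{l\}$.

All coordinates of $u^0$ in the basis $(u_i)_{i\in I\setminus\{l\}}$ are nonzero. Hence $B_{lj}u^0$ ranges over $\mathbb R^m$ as the column $(b_{ij})_i$ varies. The vectors $B_{11}u^0,\dots,B_{mm}u^0$ depend on different columns of $b$. We can therefore fix $b$ so that
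$$\lambda_{lj}B_{lj}u^0\ne0\quad(l\in I,\ j\in C_l),\qquad B_{11}u^0,\dots,B_{mm}u^0\text{ form a basis of }\mathbb R^m. \tag{6}$$

For $l\in I$, a matrix $Y$ with columns $Y_j$ lies in $E_l=\sum_{i\ne l}T_i$ if and only if
$$\lambda_{lj}(Y_j-\epsilon B_{lj}Y_k)=0\qquad\text{for all }j\in J_l .$$
To see this, write $Y_k=\sum_{i\in I\setminus\{l\}}t_iu_i$. The only way to cancel column $k$ is to subtract $\sum_it_iu_i\otimes c_i$, which leaves $Y_j-\epsilon B_{lj}Y_k$ in each column $j\in J_l$. The remaining generators of $E_l$ span $\ker\lambda_{lj}$ in those columns, and all of $\mathbb R^m$ in every other column $j<k$.

Consequently, a field $\eta=(\dot u,\dot v)$ satisfies $Dg\,\eta\in E_l$ exactly when
$$\lambda_{lj}\bigl(\dot u+(\dot vq_j)u\bigr)=\epsilon\,e^{-vq_j}\lambda_{lj}B_{lj}\dot u\qquad(j\in J_l). \tag{7}$$
The left side is surjective as a function of $(\dot u,\dot v)$. Indeed, it takes prescribed values $h_l\in\mathbb R^m$ and $h_j\in\mathbb R$ for $j\in C_l$ if
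$$\dot v(q_j-q_l)=\frac{h_j-\lambda_{lj}h_l}{\lambda_{lj}u}\quad(j\in C_l),\qquad\dot u=h_l-(\dot vq_l)u. \tag{8}$$
The vectors $q_j-q_l$ are independent, so a fixed linear right inverse solves for $\dot v$.

For small $\epsilon$, the linear system (7) therefore has full row rank on a fixed ball. Its solution spaces vary smoothly with $(\epsilon,u,v)$, and $A_l$ is surjective for the sum (4).

Each solution $\eta$ lifts to an admissible field whose components depend only on $(u,v)$: compensate by a linear right inverse of $\sum_{i\ne l}M_i$ on $E_l$. Brackets of these lifts project to brackets of the fields $\eta$.

Let $\mathfrak g_\epsilon$ be the Lie algebra generated by the smooth solutions of (7) for all $l\in I$. It suffices to show that its values at $(u^0,0)$ span $\mathbb R^p$ for some small $\epsilon>0$.

Let $\mathfrak g$ consist of the $C^\infty$ limits, as $\epsilon\downarrow0$, of families $\eta^\epsilon\in\mathfrak g_\epsilon$. This is again a Lie algebra. Linear independence is an open condition, so it suffices to prove the spanning statement for $\mathfrak g$.

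**Step 3: first-order expansion.** For an affine function $f(x)=f(0)+wx$, define the field
$$\zeta_f(u,v)=(f(0)u,\;w).$$
These fields commute. If $f$ vanishes on $J_l$, then $\zeta_f$ solves (7) at $\epsilon=0$. Projecting it orthogonally onto the solution spaces for $\epsilon>0$ shows that $\zeta_f\in\mathfrak g$.

For each $l\in I$, choose an affine function $f_l$ that vanishes on $J_l$ and takes distinct nonzero values at the other points. Normalize it by $f_l(q_k)=f_l(0)=1$, and write $\zeta_l=\zeta_{f_l}$.

For $j\in J_l$, solve (8) with $h_j=\lambda_{lj}B_{lj}u$ and all other entries of $h$ zero. The solution is independent of $v$. Its $\dot u$ component is homogeneous of degree one in $u$, and its $\dot v$ component is homogeneous of degree zero. It therefore commutes with every $\zeta_f$. Let $\omega_{lj}$ be this solution multiplied by $e^{-vq_j}$. Then
$$[\zeta_i,\omega_{lj}]=(1-f_i(q_j))\,\omega_{lj}\qquad(i\in I). \tag{9}$$

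The field $\zeta_l+\epsilon\sum_{j\in J_l}\omega_{lj}$ solves (7) up to $O(\epsilon^2)$. Orthogonal projection gives an exact solution
$$\eta_l^\epsilon=\zeta_l+\epsilon\sum_{j\in J_l}\omega_{lj}+O(\epsilon^2),$$
where the error estimate also holds for all derivatives in $(u,v)$.

**Step 4: separating the brackets.** Since $[\zeta_{l'},\zeta_l]=0$, the algebra $\mathfrak g$ contains
$$\lim_{\epsilon\downarrow0}\frac{[\eta_{l'}^\epsilon,\eta_l^\epsilon]}{\epsilon}=\sum_{j\in J_l}(1-f_{l'}(q_j))\,\omega_{lj}-\sum_{j\in J_{l'}}(1-f_l(q_j))\,\omega_{l'j}. \tag{10}$$
Group the terms by the column $j$. By (9), each group lies in a joint eigenspace of the operators $[\zeta_i,\cdot\,]$, with eigenvalues $(1-f_i(q_j))_{i\in I}$.

These tuples are distinct for distinct columns. Given $j\ne j'$, use (5) to choose $i$ with $j\notin J_i$, and note that $f_i(q_j)\ne f_i(q_{j'})$. Polynomials in the operators $[\zeta_i,\cdot\,]$ therefore isolate the groups. These operators preserve $\mathfrak g$, so each group belongs to $\mathfrak g$.

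Now fix $l\in I$ and $j\in J_l$, and choose $l'\in I$ with $j\notin J_{l'}$. The group of (10) for column $j$ is $(1-f_{l'}(q_j))\,\omega_{lj}$. Its coefficient is nonzero, because $f_{l'}(q_j)\ne f_{l'}(q_k)=1$. Hence
$$\omega_{lj}\in\mathfrak g\qquad\text{for all }l\in I,\ j\in J_l .$$

**Step 5: spanning.** Evaluate all fields at $(u^0,0)$. For $j\in C_l$, equations (6) and (8) show that $\omega_{lj}$ has the same value as some $\zeta_f$, where $f$ vanishes on $J_l\setminus\{j\}$ and $f(q_j)\ne0$.

Together with the $\zeta_f$ for which $f$ vanishes on all of $J_l$, these span the values of all $\zeta_f$ with $f(q_l)=0$. Taking $l=1$ and $l=2$ gives every affine function $f$. Thus the values of $\mathfrak g$ contain $\mathbb Ru^0\times\mathbb R^n$.

Modulo this subspace, (8) shows that $\omega_{ll}$ has the value $(B_{ll}u^0,0)$. By (6), the values of $\mathfrak g$ fill $\mathbb R^p$. So (4) is steerable for small $\epsilon>0$.

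**Step 6: returning to a network.** By Lemma C.4, we may replace each $M_i$ in (4) by $Dg(\theta_i)$ for suitable $\theta_i$. The resulting sum is the $C^\infty$ limit, as $\tau\downarrow0$, of
$$\frac1\tau\Bigl[g(\tau u,v)+\sum_{i=1}^s\bigl(g(\theta_i+\tau w_i)-g(\theta_i)\bigr)\Bigr].$$
Up to the changes of coordinates in Lemma C.2(i), this is a network of $s+1$ exponential units. It is steerable for small $\tau$. Lemma C.3 completes the proof of Proposition C.1. ∎

## D Proof of the Optimal Decomposition Theorem

We first record the generic ranks needed for small batches.

**Lemma D.1.** *Let $\sigma$ be analytic and not a polynomial. Generically, for every set $S$ of units and every $i\in S$,*
$$\operatorname{rank}U_S=\min\{m,|S|\},\qquad\operatorname{rank}Z_S=\min\{k,|S|\},$$
$$\dim\bigl(\operatorname{row}Z_S+\operatorname{im}Dz(v_i)\bigr)=\min\{k,|S|+n\}.$$

*Proof.* The assertion about $U_S$ is standard. For the others, choose nonzero $v_j$ with $v_j\ne\pm v_{j'}$ for $j\ne j'$. Suppose that, identically in $x$,
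$$\sum_{j\in S}c_j\sigma(v_jx)+(wx)\,\sigma'(v_ix)=0 .$$
Infinitely many Taylor coefficients of $\sigma$ at $0$ are nonzero. For each corresponding degree $d\ge1$,
$$\sum_{j\in S}c_j(v_jx)^d+d\,(wx)(v_ix)^{d-1}=0 .$$
For a dense set of $x$, the numbers $|v_jx|$ are distinct and nonzero. The sequences $|v_jx|^d$ and $d|v_ix|^{d-1}$ then have pairwise different orders of growth. This forces all $c_j=0$ and $wx=0$, and hence $w=0$.

The functions $\sigma(v_jx)$ and the $n$ components of $x\,\sigma'(v_ix)$ are therefore linearly independent. Any finite independent family of functions has an evaluation matrix of maximal rank at some $k$ points. The relevant minors are thus nonzero analytic functions of $(X,\theta)$. ∎

*Proof of Theorem 4.1.* We impose finitely many generic conditions. We require that $DF$ attain its maximal rank and that Lemma D.1 hold. When $k>m+n$, we also impose the conditions listed in Case 1.

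All of these hold outside the zero set of one nonzero analytic function $P(X,\theta)$. That zero set is null, so $P(X,\cdot)$ is not identically zero for almost every $X$. For such $X$, put $\mathcal R_X=\{\theta:P(X,\theta)\ne0\}$. Its complement is null, and $DF$ has constant rank on it. We work on this set and treat four cases.

**Case 1: $k>m+n$.** Put $s=s_*$. Steerability requires some $A_l$ to be surjective, so Proposition C.1 also shows that $s$ units generically have surjective differential. We may therefore require that:

- $DF_S$ is injective whenever $|S|<s$;
- $DF_{\{1,\dots,s\}}$ is surjective;
- for each $i>s$, the subnetwork with units $i,1,\dots,s$ is steerable, with unit $i$ as block $0$.

Admissible fields of these subnetworks are $s$-local. Given $\xi\in\ker DF(\theta)$ and $i>s$, steerability supplies an element of $\mathcal L_s(\theta)$ that is supported on $\{1,\dots,s,i\}$ and has the same $i$th block as $\xi$.

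Subtract these elements from $\xi$. The remainder lies in $\ker DF_{\{1,\dots,s\}}$, which is a smooth bundle near $\theta$, so it is the value of an $s$-local field. Thus $\mathcal L_s=\ker DF$, and Proposition 3.1 gives (a).

Since $H(m+n)>mk$, we have $\ker DF\ne0$. Lemma A.1 with $\Pi=\mathrm{id}$ gives (b).

**Case 2: $k\le m+n$ and $k<H<m$.** Here $s_*=k+1$. Any $k$ units have surjective differential, so Corollary 3.2 gives (a).

For $|S|\le k$, the rows of $Z_S$ are independent, so $\operatorname{col}U_S=\operatorname{col}F_S$. Thus the map $\Pi=\operatorname{col}U$, with values in the Grassmannian of $H$-planes in $\mathbb R^m$, is constant on the equivalence classes of Appendix A.2.

The first $k$ units can compensate any velocity of unit $H$, including one with $\dot u_H\notin\operatorname{col}U$. Hence $D\Pi$ is nonzero on $\ker DF$, and Lemma A.1 gives (b).

**Case 3: $k\le m+n$ and $m<H<k$.** Here $s_*=m+1$. If $|B|=m$, the image of $DF_B$ contains
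$$u_i\otimes\bigl(\operatorname{row}Z_B+\operatorname{im}Dz(v_i)\bigr)=u_i\otimes\mathbb R^k\qquad(i\in B).$$
These $u_i$ form a basis of $\mathbb R^m$, so $DF_B$ is surjective. Corollary 3.2 gives (a).

For $|S|\le m$, the columns of $U_S$ are independent, so $\operatorname{row}Z_S=\operatorname{row}F_S$. Thus $\Pi=\operatorname{row}Z$ is constant on equivalence classes.

Since $\min\{k,H+n\}>H$, some velocity of unit $H$ has $\dot z_H\notin\operatorname{row}Z$. The first $m$ units can compensate it, so Lemma A.1 gives (b).

**Case 4: $k\le m+n$, and $H\ge\max\{m,k\}$ or $H\le\min\{m,k\}$.** By Lemma D.1, the hypotheses of Lemma B.1 hold with $\rho_0=\min\{k,n+1\}$. Since $k-\rho_0+2=s_*$, Proposition 3.1 gives (a).

For (b), suppose first that $k>n$, so that $s_*=k-n+1$. Let $|S|\le k-n$, and note that $k-n\le\min\{m,k\}$. The subnetwork $S$ satisfies the second rank hypothesis of Lemma B.1, and each of its maps $\Phi_i$ is injective by Lemma D.1. Hence $DF_S$ is injective.

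In the full network, $\Phi_1$ has $H+n>k$ columns, and $u_1\ne0$. Therefore $\ker DF\ne0$, and Lemma A.1 applies with $\Pi=\mathrm{id}$.

Finally, suppose that $k\le n$, so that $s_*=2$. An output-preserving change of one unit preserves the contribution of every unit. Thus $\Pi=u_2z_2$ is constant on equivalence classes.

Since $\rho(v_1)=k$, there is $(w,a)\in\ker\Phi_1$ with $a_2=1$. The vector $\xi_1(w,a)$ lies in $\ker DF$, and the derivative of $\Pi$ along it is $-u_1z_2\ne0$. Lemma A.1 gives (b). ∎
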